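\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HQ}{\mathcal{H}_Q}
\newcommand{\Eb}{\overline{\mathcal{E}}^{(\omega)}}

\title{A Direct Proof of Error Control for\\ Sequential Scoring Rule Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a direct proof of the error bound of Frazier and Poskitt (2025, Theorem~1) for sequential scoring rule evaluation (SSRE). After a one-line sign check, the proof applies Bernoulli's inequality on the rejection event and takes an expectation. It needs no auxiliary lemma and no theory of e-variables, and it avoids an invalid step involving order statistics in the original argument. It also improves the bound from $\pi$ to $\pi^{h/\omega}$, where $\omega$ is the learning rate and $h$ is the largest rate that the theorem allows. The companion power theorem follows in two lines under the drift condition used in its original proof. Examples show that the exponent is sharp and mark the limits of both theorems.
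\end{abstract}

\section{Introduction}

\subsection{Motivation}

A forecaster who must choose between a benchmark method Q and a rival method P can score both as the observations arrive. Let $\Delta_n$ be the total score of Q minus that of P after $n$ forecasts, smaller scores being better, and put $C_n=e^{\Delta_n}$. Large values of $C_n$ count against the benchmark. To pool the evidence from $N$ sample sizes, Frazier and Poskitt (2025), hereafter FP, sort the corresponding values as $C_{(1)}\le\cdots\le C_{(N)}$, choose a learning rate $\omega$, and form
\begin{equation}\label{stat}
\Eb_N=\frac1N\sum_{j=1}^N\frac jN\,C_{(j)}^{\omega}.
\end{equation}
Their main theorem (Theorem~1 in FP) states that, when the benchmark is the better method, $\Eb_N$ reaches $1/\pi$ with probability at most $\pi$. The rate $\omega$ may be as large as $|h_{\mathsf P}|$, where $h_{\mathsf P}$ is the nonzero solution of $\E[C_n^h]=1$.

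FP reach this result in three stages. They determine the shape of the moment generating function of $\Delta_n$ from its first two derivatives and Rolle's theorem. They deduce that each $C_n^\omega$ is an e-variable, that is, a nonnegative variable with mean at most one. They then apply this mean bound to each $C_{(j)}^\omega$ and use Markov's inequality. The last stage has a gap, because sorting does not preserve a bound on the means. The intermediate bound $\pi(N+1)/(2N)$ that it produces can fail (Section~\ref{ex1}).

The theorem is nevertheless true. We show that it follows directly from the equation that defines $h_{\mathsf P}$, by a pointwise bound on the indicator of the rejection event.

\subsection{Background}

The root $h_{\mathsf P}$ goes back to the analysis of the sequential probability ratio test in Wald (1947). In learning theory, the requirement that an exponentiated loss difference have mean at most one is the central condition of van Erven et al.\ (2015), which Dey, Martin and Williams (2024a) used to construct generalised e-values. Other e-value methods for comparing forecasts are due to Henzi and Ziegel (2022) and Choe and Ramdas (2024).

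The closest earlier theorem is Theorem~1 of Dey, Martin and Williams (2024b), on which \eqref{stat} is modelled. It assumes the central condition, sorts in decreasing order, and refers for its proof to the false discovery rate argument of Wang and Ramdas (2022). With decreasing order, every rank-weighted term is at most the arithmetic mean, as observed by Vovk and Wang (2021, Section~6). The increasing order in \eqref{stat} gives a larger statistic, whose top term need not be an e-variable.

The shortest correct proof that we can assemble from earlier work runs as follows. One finds the sign of $h_{\mathsf P}$ and bounds \eqref{stat} by the arithmetic mean of the $C_n^\omega$. One then proves that the e-variable property passes to smaller learning rates (Gr\"unwald, P\'erez-Ortiz and Mhammedi, 2023, Proposition~5), notes that it is preserved by averaging (Vovk and Wang, 2021, Section~3), and applies Markov's inequality. We keep the sign check and the comparison with the mean. The remaining three steps are replaced by one numerical inequality and one expectation, so that no moment of order $\omega$ is ever estimated. The assembled proof is already short, and the saving over it is accordingly modest. It yields only the bound $\pi$, however, while the direct argument yields $\pi^{h/\omega}$.

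The tools are classical. Comparing powers through Bernoulli's inequality belongs to the elementary theory of means (Hardy, Littlewood and P\'olya, 1952), and for $N=1$ our bound is the usual exponential Markov bound. What we add is to apply the comparison on the rejection event, after scaling by the threshold.

\subsection{Organization of the Paper}

All random variables are defined on one probability space with a filtration $(\B_n)_{n\ge1}$, where $\B_n$ is the information available when the $n$th forecasts are issued. Probabilities and expectations refer to the true law of the data.

Section~\ref{prelim} fixes the hypotheses, and Section~\ref{main} contains the complete proofs of the error bound and the power theorem. The later sections concern scope only: Section~\ref{stop} treats random $N$, Section~\ref{examples} gives examples, and Section~\ref{concl} concludes. Two supplementary results are proved in the Appendix.

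\section{Preliminaries}\label{prelim}

\subsection{Scoring Rules and Hypotheses}

At time $n$, methods Q and P issue forecasts $f_n^Q$ and $f_n^P$ for $Y_{n+\tau}$, where $\tau\ge1$. Given a scoring rule $S$, write
\[
D_n=S(f_n^Q,Y_{n+\tau})-S(f_n^P,Y_{n+\tau}),\qquad R_n=e^{D_n},\qquad
\Delta_n=\sum_{m=1}^nD_m,\qquad C_n=e^{\Delta_n},
\]
with $C_0=1$. As in FP, $D_n$ is integrable and $\B_{n+\tau}$-measurable. The hypothesis that favours the benchmark at time $n$ is
\[
\HQ^n:\qquad \E[R_n\mid\B_n]\le1\quad\text{almost surely}.
\]
The statistic \eqref{stat} is computed from $(C_n)_{n\in I}$, where $I$ is a nonrandom set of $N$ sample sizes. The leading case is $I=\{1,\ldots,N\}$.

\subsection{The Learning Rate}

We retain only the following part of the setting of FP:
\begin{equation}\label{root}
\text{for each }n\in I,\qquad \E[\Delta_n]\ne0\quad\text{and}\quad \E[C_n^{h_n}]=1\ \text{ for a number }h_n\ne0.
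\end{equation}
The first condition is one of their assumptions, and the second is their definition of $h_{\mathsf P}$. They suppress the dependence of the root on $n$ and use $\omega\le|h_{\mathsf P}|$ for every term of the average. Their range of rates is therefore
\[
0\le\omega\le h:=\min_{n\in I}|h_n|.
\]
The remaining assumptions of FP make the root exist, as the next lemma records. The lemma is essentially Wald's and plays no part in Section~\ref{main}. A short proof is given in the Appendix so that nothing is imported from FP.

\begin{lemma}\label{exist}
Suppose that $\E[\Delta_n]\ne0$, that $\E[C_n^t]<\infty$ for all real $t$, and that $\Delta_n$ takes both signs with positive probability. Then $\E[C_n^t]=1$ has exactly one nonzero solution.
\end{lemma}

\section{Error Control and Power of SSRE}\label{main}

\subsection{Error Control}

The following result contains Theorem~1 of FP, for every forecast horizon and over the whole range of learning rates.

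\begin{theorem}\label{size}
Assume \eqref{root}. Suppose that $\HQ^m$ is true for all $m\le\max I$, or merely that $\E[\Delta_n]\le0$ for all $n\in I$. Then, for any $N\ge1$, $\pi\in(0,1)$ and $\omega\in(0,h]$,
\[
\Pr\bigl\{\Eb_N\ge1/\pi\bigr\}\le\pi^{h/\omega}\le\pi .
\]
For $\omega=0$ the probability is zero.
\end{theorem}

\begin{proof}
If $\omega=0$ then $\Eb_N\le1$, so let $\omega>0$. Since $z\le e^z-1$, the hypotheses $\HQ^m$ give $\E[\Delta_n]\le\sum_{m\le n}\E[R_m-1]\le0$, and \eqref{root} gives $h_n\E[\Delta_n]\le\E[C_n^{h_n}-1]=0$. Neither factor is zero, so $h_n>0$ and $p_n:=h_n/\omega\ge h/\omega\ge1$.

The weights $j/N$ are at most one, and Bernoulli's inequality says that $x-1\le(x^p-1)/p$ for $x\ge0$ and $p\ge1$. Hence, on the event $A=\{\Eb_N\ge1/\pi\}$,
\[
0\;\le\;\sum_{n\in I}\bigl(\pi C_n^\omega-1\bigr)\;\le\;\sum_{n\in I}\frac{\pi^{p_n}C_n^{h_n}-1}{p_n}.
\]
As $\pi^{p_n}\le\pi^{h/\omega}$, it follows that, on the whole sample space,
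\begin{equation}\label{point}
\mathbf 1_A\sum_{n\in I}\frac1{p_n}\;\le\;\pi^{h/\omega}\sum_{n\in I}\frac{C_n^{h_n}}{p_n}.
\end{equation}
Take expectations. Since $\E[C_n^{h_n}]=1$, the two sums cancel.
\end{proof}

The ranks enter only through the inequality $j/N\le1$. The same proof therefore covers the decreasing order, the plain average, and any data-dependent weights in $[0,1]$ in place of $j/N$.

\subsection{Power}

Now let $I$ and $N$ depend on the length $T$ of the sample. Theorem~2 of FP asserts that the test is consistent when some $\HQ^j$ is false. Its proof invokes their Lemma~4, which requires the mean score difference to have a positive limit. We make positive drift an explicit hypothesis, since Section~\ref{ex4} shows that the conclusion can fail without it.

\begin{theorem}\label{power}
Suppose that there are indices $n=n_T\in I$ such that, as $T\to\infty$, we have $n\to\infty$, $\log N=o(n)$,
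\[
n^{-1}(\Delta_n-\E[\Delta_n])=o_p(1)\qquad\text{and}\qquad\liminf n^{-1}\E[\Delta_n]>0.
\]
Then $\Pr\{\Eb_N\ge1/\pi\}\to1$ for every $\omega>0$ and $\pi\in(0,1)$.
\end{theorem}

\begin{proof}
Keeping only the last term of \eqref{stat} gives
\begin{equation}\label{lower}
\Eb_N\ge N^{-1}\max_{m\in I}C_m^\omega .
\end{equation}
Thus $\Eb_N<1/\pi$ forces $\Delta_n/n<\log(N/\pi)/(\omega n)$. The right side tends to zero, while the left side exceeds a fixed positive constant with probability tending to one.
\end{proof}

The condition $\log N=o(n)$ is automatic when $N$ is fixed, and also when $n=\max I$.

\section{Relationship to Optional Stopping}\label{stop}

The proof in FP treats $N$ as a constant, but the surrounding discussion also allows it to be a stopping time. For one-step forecasts this extension holds when $\omega\le1$, as the next result shows. It can fail for every $\omega>1$, even when $\omega\le h$ (Section~\ref{ex3}). In this section $\Eb_m$ is computed from $C_1,\ldots,C_m$.

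\begin{proposition}\label{ville}
Let $\tau=1$, and let $N$ take values in $\{1,2,\ldots,\infty\}$. Suppose that, for each $n$, we have $\{N\ge n\}\in\B_n$ and $\E[R_n\mid\B_n]\le1$ almost surely on $\{N\ge n\}$. Then, for $\omega\in(0,1]$ and $\pi\in(0,1)$,
\[
\Pr\bigl\{\Eb_m\ge1/\pi\text{ for some finite }m\le N\bigr\}\le\pi^{1/\omega}\le\pi .
\]
\end{proposition}

The proof, given in the Appendix, is the stopping argument of Ville (1939). It does not require \eqref{root}.

\section{Examples}\label{examples}

We take $\tau=1$ and specify the $D_n$ directly. Any such sequence arises from squared error loss: put $Y_{n+1}=D_n$, $f_n^Q=-1/4$ and $f_n^P=1/4$, and let $\B_n=\sigma(D_1,\ldots,D_{n-1})$.

The first three examples share one construction. Choose $h_n>1$ and $c_n>1$ with $c_n^{h_n-1}\ge2^{n+1}$, and set
\[
q_n=\frac{1-2^{-nh_n}}{c_n^{h_n}-2^{-nh_n}},\qquad\text{so that}\qquad
(1-2^{-n})c_n^{-h_n}<q_n\le c_n^{-h_n}\le2^{-n-1}.
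\]
Let $J$ equal $n$ with probability $q_n$, and $\infty$ with the remaining probability, which is at least $1/2$. Put $C_n=c_n$ if $J=n$, and $C_n=2^{-n}$ otherwise. Then $\B_n$ is generated by the events $\{J=m\}$, $m<n$, so $\Pr(J=n\mid\B_n)\le2q_n$ and
\[
\E[C_n\mid\B_n]\le2c_n^{1-h_n}+2^{-n}\le2^{1-n}\le C_{n-1}.
\]
Hence every $\HQ^n$ holds. The choice of $q_n$ gives $\E[C_n^{h_n}]=1$, and the strict form of Jensen's inequality gives $\E[\Delta_n]<0$. Since $\Delta_n$ takes one positive and one negative value, all the conditions of Lemma~\ref{exist} hold as well.

Below we prescribe finitely many $c_n$, each tending to infinity as $\pi\to0$. The constraint on them is therefore met for all small $\pi$. Constants that are not prescribed may take any admissible values.

\subsection{Example 1: Sharpness}\label{ex1}

Let $I=\{1,\ldots,N\}$ with $N\ge2$, let $h_n=h>1$ and $0<\omega\le h$, and take $c_n^\omega=N/\pi$ for $n\le N$. By \eqref{lower},
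\[
\Pr\bigl\{\Eb_N\ge1/\pi\bigr\}\ge\Pr(J\le N)>(N-1)(\pi/N)^{h/\omega}.
\]
Letting $\pi\to0$ shows that the exponent in Theorem~\ref{size} cannot be increased. At $\omega=h$ the probability exceeds $\pi(1-1/N)$. Thus the bound $\pi$ cannot be multiplied by a universal constant less than one, and the bound $\pi(N+1)/(2N)$ fails for every $N\ge3$.

\subsection{Example 2: Unequal Roots}

Let $I=\{1,2\}$, $h_1=2$, $h_2=\omega=4$ and $c_1^4=2/\pi$. By \eqref{lower} the rejection probability is at least $q_1>\frac12(\pi/2)^{1/2}$, which exceeds $\pi$ for small $\pi$. So the restriction $\omega\le|h_{\mathsf P}|$ cannot be read as applying to the final sample size alone.

\subsection{Example 3: Random Sample Size}\label{ex3}

It is known that a sequence of e-variables need not remain valid when stopped; see, for instance, Ramdas (2026, Example~4.5). The same problem arises under the hypotheses $\HQ^n$. Let $h_n=\omega>1$, take $c_n^\omega=\max(n,2)/\pi$ for $n\le4$, and stop at $N=\max\{2,\min(J,4)\}$. Then $\{N\ge n\}\in\B_n$ for all $n$. By \eqref{lower} the test rejects whenever $J\le4$, and
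\[
\Pr(J\le4)>\pi\Bigl(\frac14+\frac38+\frac7{24}+\frac{15}{64}\Bigr)=\frac{221}{192}\,\pi>\pi .
\]

\subsection{Example 4: A False Hypothesis without Positive Drift}\label{ex4}

Let the $D_n$ be independent normal variables with mean $-1/4$ and variance one. Then $\E[R_n\mid\B_n]=e^{1/4}$, so every $\HQ^n$ is false, and the law of large numbers holds. However, $\E[\Delta_n]<0$ and $h_n=1/2$. By Theorem~\ref{size}, the rejection probability is at most $\pi$ for every $I$ and every $\omega\le1/2$.

\section{Conclusion}\label{concl}

Error control for the SSRE average comes down to the pointwise inequality \eqref{point}. After normalisation, its right side is $\pi^{h/\omega}$ times a mixture of the exponentially tilted densities $C_n^{h_n}$, and such a mixture integrates to one. This proves the main theorem of FP under weaker hypotheses and with the best possible exponent. Their separate propositions on termination and on boundary values are neither used nor reproved here.

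\appendix
\section*{Appendix: Proofs}

\paragraph{Proof of Lemma~\ref{exist}.}
Put $G(t)=\E\bigl[\int_0^{\Delta_n}e^{tu}\,du\bigr]$. Then $G(0)=\E[\Delta_n]\ne0$, and $G(t)=(\E[C_n^t]-1)/t$ for $t\ne0$. When $\Delta_n\ne0$ the inner integral is continuous and strictly increasing in $t$. So $G$ is strictly increasing, and it is continuous by dominated convergence. Because $\Delta_n$ takes both signs, $\E[C_n^t]$ grows at least exponentially as $|t|\to\infty$, and therefore $G(t)\to\pm\infty$ as $t\to\pm\infty$. Thus $G$ has exactly one zero, and that zero is not the origin.\hfill$\square$

\paragraph{Proof of Proposition~\ref{ville}.}
The weights $j/m^2$, $j\le m$, sum to at most one. The event in question therefore implies that $C_n\ge k:=\pi^{-1/\omega}$ for some finite $n\le N$. Let $\sigma=N\wedge\inf\{n:C_n\ge k\}$, so that $\{\sigma\ge n\}\in\B_n$. The ratio $C_{n\wedge\sigma}/C_{(n-1)\wedge\sigma}$ equals $R_n$ on $\{\sigma\ge n\}$ and equals one elsewhere, so its conditional mean given $\B_n$ is at most one. Its denominator is $\B_n$-measurable, and induction gives $\E[C_{n\wedge\sigma}]\le1$. Hence
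\[
\Pr\{C_m\ge k\text{ for some }m\le n\wedge N\}=\Pr\{C_{n\wedge\sigma}\ge k\}\le1/k .
\]
Letting $n\to\infty$ completes the proof.\hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}\small
\item Choe, Y.~J. and Ramdas, A. (2024). Comparing sequential forecasters. \emph{Operations Research} \textbf{72} 1368--1387.
\item Dey, N., Martin, R. and Williams, J.~P. (2024a). Generalized universal inference on risk minimizers. arXiv:2402.00202.
\item Dey, N., Martin, R. and Williams, J.~P. (2024b). Multiple testing in generalized universal inference. arXiv:2412.01008.
\item Frazier, D.~T. and Poskitt, D.~S. (2025). Sequential scoring rule evaluation for forecast method selection. arXiv:2505.09090.
\item Gr\"unwald, P.~D., P\'erez-Ortiz, M.~F. and Mhammedi, Z. (2023). Exponential stochastic inequality. arXiv:2304.14217.
\item Hardy, G.~H., Littlewood, J.~E. and P\'olya, G. (1952). \emph{Inequalities}, 2nd ed. Cambridge University Press.
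\item Henzi, A. and Ziegel, J.~F. (2022). Valid sequential inference on probability forecast performance. \emph{Biometrika} \textbf{109} 647--663. Correction, \textbf{109} 1181--1182.
\item Ramdas, A. (2026). Competitive optimality in testing by betting via Bell-Cover randomization. arXiv:2609.35714.
\item van Erven, T., Gr\"unwald, P.~D., Mehta, N.~A., Reid, M.~D. and Williamson, R.~C. (2015). Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research} \textbf{16} 1793--1861.
\item Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, Paris.
\item Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. \emph{Annals of Statistics} \textbf{49} 1736--1754.
\item Wald, A. (1947). \emph{Sequential Analysis}. Wiley, New York.
\item Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{Journal of the Royal Statistical Society, Series B} \textbf{84} 822--852.
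\end{list}

\end{document}
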